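# ACCURATE SOLUTION OF STRUCTURED NONNEGATIVE LEAST SQUARES AND RELATED PROBLEMS IN LOGARITHMIC PRECISION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-revealing decompositions solve many structured least squares problems with an accuracy limited only by the sensitivity of the solution to the right-hand side. We prove that this is also possible under linear inequality constraints that the zero vector satisfies, such as $x\ge0$. We assume that the real matrix formed by the constraint rows and the data rows, $N$ in all, has full column rank and accurately computable maximal minors. A deterministic algorithm with significands of $O(\log(N/\varepsilon))$ bits then finds the exact active set of a nearby problem, and every slack and multiplier of that problem with relative error $\varepsilon$. The nearby problem has *exactly the same matrices*. Its right-hand side is perturbed normwise, and its bounds entrywise, by a relative amount $\varepsilon$. For real Cauchy matrices, polynomial fitting with constraints on values, totally positive matrices given by bidiagonal decompositions, and totally unimodular matrices, all with arbitrary diagonal scalings, the number of operations is polynomial in $N$, $\log(1/\varepsilon)$, and the number of exponent bits. It involves no condition number. The polynomial has high degree, so the result is theoretical.

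**Key words.** accurate solutions, nonnegative least squares, rank-revealing decompositions, central path, structured matrices, total positivity

**AMS subject classifications.** 65F20, 65G50, 90C20, 90C51, 15B48

## 1. Introduction.

Structured matrices are often extremely ill conditioned, and yet many problems involving them can be solved accurately without long numbers. The main tool is a *rank-revealing decomposition* (RRD), that is, a factorization $A=XDY$ with $D$ diagonal and $X,Y$ well conditioned, computed from the parameters that define $A$. It has been used for singular values [6, 8], for linear systems [10], and, by Castro-González, Ceballos, Dopico, and Molera [2], for least squares (LS) problems. The algorithm of [2] has relative error $O(\mathtt u)\|A^\dagger\|\|b\|/\|x_0\|$, where $\mathtt u$ is the unit roundoff and $x_0$ is the exact solution. A perturbation of $b$ alone can cause an error of this size.

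Many fitting problems also impose inequalities, for instance positive weights in a sum of partial fractions or bounds on the values of a polynomial. We consider

$$\min_x\ \tfrac12\|Ax-b\|^2+c^TCx\quad\text{subject to}\quad s:=Cx+a\ge0,\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$, $C\in\mathbb R^{p\times n}$, $b\ne0$, and

$$a\ge0,\qquad c\ge0,\qquad a_jc_j=0\quad(j=1,\dots,p).\tag{1.2}$$

This includes nonnegative LS ($C=I$, $a=c=0$), two-sided bounds that admit $x=0$, and $\ell_1$-regularized LS.

An algorithm that perturbs $A$, even entrywise, can fail completely on (1.1). Take the Cauchy matrix $A=[1/(z_i+y_j)]$ with $z=(0,\delta)$ and $y=(1,-1)$, and let $b=(0,-1)^T$. The nonnegative LS solution is $\frac{1-\delta^2}{2\delta}(1,1)^T$. It has zero residual and is well conditioned with respect to $b$. If $0<\delta\ll\mathtt u$, however, the rounded matrix has columns $\pm(1,1)^T$, and its smallest residual is $1/\sqrt2$.

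Using [2] inside an active set method [17] gives no guarantee either. Each sign decision would be justified by a different perturbation of $b$, and such methods can take exponentially many steps on general matrices [9].

Our main result overcomes both difficulties. Put $M=\begin{bmatrix}C\\A\end{bmatrix}$ and $N=m+p$. Let $\Lambda\ge1$ be a known number such that $\|b\|$, the nonzero entries of $a$ and $c$, and the moduli of the nonzero $n\times n$ minors of $M$ lie in $[2^{-\Lambda/2},2^{\Lambda/2}]$. For $0<\varepsilon\le1/2$, set $\lambda=\log_2(\Lambda+\log_2(1/\varepsilon))$. Thus $\lambda$ is essentially the number of bits needed to store an exponent. The combinatorial parameter $q$ of $M$ is introduced in Definition 2.3.

**THEOREM 1.1.** *Let $M$ have rank $n$ and accurate minors (Definition 2.1), and assume (1.2). With significands of $O(\log(N/\varepsilon))$ bits, Algorithm 5.1 performs*

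$$N^{O(1)}\big(q\lambda^3+\log(1/\varepsilon)\big)$$

*operations and returns $\widehat s,\widehat y,\widehat w$ with the following property. There are data satisfying*

$$\|\widetilde b-b\|\le\varepsilon\|b\|,\qquad|\widetilde a-a|\le\varepsilon a,\qquad|\widetilde c-c|\le\varepsilon c$$

*for which (1.1), with $A$ and $C$ unchanged, has an exact solution $\widetilde x$ with slacks $\widetilde s$ and multipliers $\widetilde y$ such that*

$$|\widehat s-\widetilde s|\le\varepsilon\widetilde s,\qquad|\widehat y-\widetilde y|\le\varepsilon\widetilde y,\qquad\|\widehat w-A\widetilde x\|\le\varepsilon\|b\|.$$

We show in Section 6 that $q=O(\Lambda)$ always, and that $q\le N^2$ for the structured classes named in the abstract. For those classes the algorithm takes polynomial time in Demmel's long exponent model [7], where exact rational arithmetic can take exponential time.

In nonnegative LS the slack vector is $x$ itself. Every entry of $\widetilde x$ is then obtained with high relative accuracy, and the bound of [2] carries over.

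**COROLLARY 1.2.** *In Theorem 1.1, let $C=I$ and $a=c=0$, and let $A$ have full column rank. If the exact solution $x_0$ is nonzero, then $\widehat x=\widehat s$ satisfies*

$$\frac{\|\widehat x-x_0\|}{\|x_0\|}\le\varepsilon\Big(1+2\max_S\frac{\|A(:,S)^\dagger\|\,\|b\|}{\|x_0\|}\Big),$$

*where $S$ runs over the supports of the solutions for right-hand sides within $\varepsilon\|b\|$ of $b$.*

Indeed, the solution is continuous in $b$ and equals $A(:,S)^\dagger b$ on its support $S$. Note also that $\|A(:,S)^\dagger\|\le\|A^\dagger\|$.

The algorithm follows a central path and has three ingredients.

1. The matrix enters only through well-conditioned bases for diagonal scalings of its range. These play the role of the factor $X$ of an RRD.
2. The right-hand side is stored in coordinates adapted to the current point. Rounding errors then become perturbations of the data that preserve earlier progress.
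3. Long parts of the path are skipped by predicting their orders of magnitude from a model problem. Deliberate small perturbations of the data prevent cancellation during these jumps, and $O(p^2)$ jumps suffice.

Convex quadratic programs can be solved in time polynomial in the length of their rational data [16], and that length can be exponential in $\lambda$. Operation counts independent of the vector data and the quadratic weights are known for separable objectives with network constraints [23] and with integer constraint matrices [4]. A strongly polynomial algorithm for linear programming was obtained by OpenAI in 2026; see [24] for an account and an improvement. These results count exact operations and do not provide short significands. Finite precision analyses such as [3] use a precision that grows with a condition number. Hough and Vavasis [12] solve a single weighted LS problem with an error independent of the weights, but dependent on the matrix. We know of no earlier result like Theorem 1.1, even for nonnegative LS with a Cauchy matrix.

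Several ideas are borrowed. Long steps along the central path originate with Vavasis and Ye [22]. The comparison of central points with coordinate ranges comes from [1], and $q$ is a one-bound variant of the straight line complexity of [1, 5]. Our measure of progress resembles the trapped variables and reference points used by Natura [19].

Section 2 collects basic concepts, and Section 3 contains perturbation results for central points. Section 4 develops three subroutines. The algorithm is analyzed in Section 5 and applied to structured matrices in Section 6. Section 7 lists limitations and open questions.

## 2. Preliminaries and basic concepts.

The symbol $\|\cdot\|$ denotes the 2-norm. Inequalities, absolute values, quotients, square roots, and the product $\circ$ act entrywise on vectors. We write $W=\mathcal R(M)$ and split vectors of $\mathbb R^N$ as $(h,w)\in\mathbb R^p\times\mathbb R^m$.

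We use the standard model of binary floating point arithmetic [11], without overflow or underflow, and the input consists of floating point numbers. A square root, a comparison, or an integer operation on exponents counts as one operation. All our scale factors have exponents of $O(\lambda+\log N)$ bits.

A quantity is *moderate* if it is at most $N^{O(1)}$. It is *computed accurately* if, for each fixed $k$, its absolute error is at most $(\varepsilon/N)^k$ once $\mathtt u$ is below a suitable fixed power of $\varepsilon/N$.

We freely use the following consequences of [11, Chapters 19 and 20]. Suppose that a matrix of moderate size and norm has been computed accurately. Householder QR either estimates its smallest singular value within a moderate factor, or shows that it is below a prescribed fixed power of $\varepsilon/N$. In the first case QR also gives accurately the projector onto its range and the solutions of consistent systems with moderate right-hand sides.

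**DEFINITION 2.1.** *The matrix $M$ has accurate minors if a nonsingular $n\times n$ submatrix is known and every $n\times n$ minor can be evaluated in $N^{O(1)}$ operations with relative error $N^{O(1)}\mathtt u$.*

The next lemma uses the familiar local maximum volume method [14, 20].

**LEMMA 2.2.** *Let $M$ have accurate minors and let $D$ be positive diagonal. Bases of $DW$ and $DW^\perp$, with moderate norms and pseudo-inverses, can be computed accurately in $N^{O(1)}$ operations.*

*Proof.* For a nonsingular set $S$ of $n$ rows, put $X=DM\,((DM)(S,:))^{-1}$. Its entries are ratios of minors of $DM$, so they are computed with small relative errors.

Start with the known set $S$ and admit the other rows one at a time. While the largest computed entry of $X$ in the admitted rows exceeds 3 in modulus, make the corresponding exchange in $S$. When this stops, those entries are at most 4 in modulus.

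If the next row has largest entry $\gamma$ in modulus, Hadamard's inequality bounds the possible gain in $|\det(DM)(S,:)|$ by $n^{n/2}4^{n-1}\max(4,\gamma)$. The first exchange gains at least $\gamma/2$, and every exchange gains at least 2. Hence each row causes $O(n\log 2n)$ exchanges.

At the end, up to a row permutation, $X=[I;X_2]$ with $|X_2|\le4$, and $[-X_2^T;I]$ spans $(DW)^\perp$. Finally, $DW^\perp=(D^{-1}W)^\perp$. □

An *elementary vector* of a subspace is a nonzero vector of minimal support. Every vector $v$ of the subspace is a sum of elementary vectors whose nonzero entries have the same signs as the corresponding entries of $v$ [21]. By Cramer's rule, the ratio of two nonzero entries of an elementary vector of $W$ or $W^\perp$ is at most $2^\Lambda$ in modulus.

**DEFINITION 2.3.** *Take a bounded coordinate box in $\mathbb R^N$ with the origin in its interior. Let the distance $\theta\in(0,\infty)$ of one facet from the origin vary, and keep the other facets fixed. For a fixed index $j$ and a fixed sign, let $g(\theta)$ be the maximum of $\pm v_j$ over the vectors $v\in W$ in the box. We denote by $q$ the least integer such that every such $g$ satisfies $g\le\widetilde g\le2g$, where $\widetilde g$ is a minimum of at most $q$ affine functions with nonnegative coefficients.*

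The number $q$ is invariant under permutations and nonsingular diagonal scalings of the coordinates. The algorithm does not need to know it.

## 3. Perturbation results for central points.

For $z=(s,y)\in\mathbb R^{2p}$, write $z'=(y,s)$. Given an *offset* $o=(o_1,o_2)\in\mathbb R^{2p}$ and $b\in\mathbb R^m$, let $\mathcal K(o,b)$ be the set of $z$ for which there are $w,r$ with

$$(s-o_1,w)\in W,\qquad(y-o_2,r)\in W^\perp,\qquad w+r=b.\tag{3.1}$$

These sets are translates of the subspace $\mathcal L=\mathcal K(0,0)$ and depend linearly on $(o,b)$. The optimality conditions of (1.1) are

$$z\in\mathcal K((a,c),b),\qquad z\ge0,\qquad z\circ z'=0.$$

Orthogonality in (3.1) gives

$$(z-o)^T(z-o)'=-2w^Tr=\|w\|^2+\|r\|^2-\|b\|^2\ge-\|b\|^2/2.\tag{3.2}$$

In particular, $z^Tz'\ge0$ on $\mathcal L$.

If $o>0$ and $\mu>0$, then $\mathcal K(o,b)$ contains exactly one positive $z$ with $s\circ y=\mu\mathbf 1$. We call it the *central point of level $\mu$*. Indeed, these conditions characterize the minimizer over $W$ of the strictly convex, coercive function

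$$\tfrac12\|w-b\|^2+o_2^Th-\mu\sum_j\log(h+o_1)_j.$$

**LEMMA 3.1.** *Let $z$ be the central point of level $\mu$ of $\mathcal K(o,b)$. Suppose that $\widetilde z\ge0$ and $\widetilde z+\Delta\in\mathcal K(o,b)$, where $|\Delta|\le z/4$. Then*

$$\widetilde z\le(3p+\widetilde z^T\widetilde z'/\mu)\,z.$$

*In particular, $\widetilde z\le5pz$ if $\widetilde z\circ\widetilde z'\le\mu$.*

*Proof.* Since $\widetilde z-(z-\Delta)\in\mathcal L$,

$$\tfrac32\mu\sum_j\widetilde z_j/z_j\le2\widetilde z^T(z-\Delta)'\le\widetilde z^T\widetilde z'+(z-\Delta)^T(z-\Delta)'\le\widetilde z^T\widetilde z'+\tfrac{25}8p\mu.\qquad\square$$

Our model problems have $b=0$. We write $z_\beta(\nu)$ for the central point of level $\nu$ of $\mathcal K(\beta,0)=\beta+\mathcal L$.

**LEMMA 3.2.** *Let $\beta=(\beta^s,\beta^y)>0$ satisfy $\beta\circ\beta'\le\nu$, and let $z_\beta(\nu)=(s,y)$. Put*

$$\rho_j=\beta^s_j+\max\{h_j:(h,w)\in W,\ -\beta^s\le h\le\nu/\beta^y,\ |w|\le\sqrt\nu\}.$$

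*Then $\rho_j/(4N)\le s_j\le2N\rho_j$ for $j=1,\dots,p$.*

*Proof.* Here $r=-w$ in (3.1), so $(s-\beta^s)^T(y-\beta^y)=\|w\|^2$. Therefore

$$s^T\beta^y+y^T\beta^s+\|w\|^2\le2p\nu.$$

It follows that $(s-\beta^s,w)/(2p)$ lies in the box, which gives $\rho_j\ge s_j/(2p)$. Conversely, every $(\widetilde h,\widetilde w)\in W$ in the box satisfies

$$(\beta^s+\widetilde h)^Ty=y^T\beta^s+\widetilde h^T\beta^y+\widetilde w^Tw\le(3p+\sqrt{2pm})\nu\le4N\nu.$$

All terms on the left are nonnegative, and $y_j=\nu/s_j$. Hence $\rho_j\le4Ns_j$. □

## 4. Computations in scaled coordinates.

Divide $a,b,c$ by a power of two so that $1\le\|b\|\le3$. Let $\Gamma$ be the least power of two exceeding $128pN2^\Lambda/\varepsilon$, and put

$$\omega=\Gamma^{-(2p+2)},\qquad K=2^{33}N^7,\qquad R=4\sqrt p\,K.$$

From now on, levels are powers of four in $[\omega^2,1]$.

A *scale of level $\mu$* is a vector $\zeta\in\mathbb R^{2p}$ of powers of two with $\zeta\circ\zeta'=\mu\mathbf 1$. It *fits* a central point $z$ of the same level *within $K$* if $z\le K\zeta$. Since the levels agree, this is equivalent to $\zeta\le Kz$.

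### 4.1. Centering.

Given a scale $\zeta$ of level $\mu$, let $P$ be the orthogonal projector onto $DW$, where

$$D=\operatorname{diag}(\zeta_1^{-1},\dots,\zeta_p^{-1},\mu^{-1/2}I_m).$$

It is computed accurately by Lemma 2.2. Partition its first $p$ rows as $[P_{11}\ P_{12}]$, write $z/\zeta=(\bar s,\bar y)$, and define

$$\ell_\zeta(z)=\bar s-P_{11}(\bar s+\bar y).$$

For $o=0$, conditions (3.1) say that $(\bar s,w/\sqrt\mu)$ and $(\bar y,r/\sqrt\mu)$ are the components of $(\bar s+\bar y,b/\sqrt\mu)$ in $DW$ and $(DW)^\perp$. Consequently,

$$\mathcal K(o,b)=\{z:\ \ell_\zeta(z)=\ell_\zeta(o)+P_{12}b/\sqrt\mu\}.\tag{4.1}$$

The matrix $P_{11}$ is symmetric with eigenvalues in $[0,1]$. We therefore have

$$\|\ell_\zeta(z)\|\le\|z/\zeta\|,\qquad\ell_\zeta(\zeta\circ(t,-t))=t.\tag{4.2}$$

**LEMMA 4.1 (CENTER).** *Let $\zeta$ be a scale and $z$ a central point of the same level, and let $0<\delta\le1/10$ be at least a fixed power of $\varepsilon/N$. Suppose that $t=\ell_\zeta(z)$ is known with error at most $\delta R^{-5}$. In $N^{O(1)}\log(1/\delta)$ operations, a routine either fails or returns $z$ with entrywise relative error at most $\delta$. On success it also returns a scale that fits $z$ within 2 and differs from $\zeta$ by a moderate factor. The routine does not fail if $\zeta$ fits $z$ within $K$.*

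*Proof.* Put $v=\bar s-\bar y$. For positive vectors, $\bar s\circ\bar y=\mathbf 1$ means $\bar s+\bar y=\sqrt{v\circ v+4}$. Thus $z$ corresponds to the unique fixed point $v_*$ of the Peaceman–Rachford map [18]

$$G(v)=(2P_{11}-I)\sqrt{v\circ v+4}+2t.$$

On a ball $\|v\|\le\varrho$ with $\varrho\ge2$, its Lipschitz constant is at most $\varrho/\sqrt{\varrho^2+4}\le1-\varrho^{-2}$.

Iterate $O(R^2\log(R/\delta))$ times from zero, with error at most $3\delta R^{-5}$ per step. Accept if all iterates have norm at most $R$ and the last one has computed residual $\|G(v)-v\|\le\delta/(2(R+1)^2)$.

On acceptance, $G$ maps the ball of radius $\delta$ about $v$ into itself, so $\|v-v_*\|\le\delta$. Since $\log\bar s_j=\operatorname{arsinh}(v_j/2)$, this gives the stated accuracy. Rounding $s$ to powers of two gives the scale.

If $\zeta$ fits $z$ within $K$, then $\|v_*\|\le R/4$. The $k$th iterate is then within $(1-R^{-2})^kR/4+3\delta R^{-3}$ of $v_*$, and the routine accepts. □

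Unless stated otherwise, we take $\delta=1/10$.

### 4.2. Solving the model problems.

**LEMMA 4.2 (MODEL).** *Let $\beta>0$, $\beta\circ\beta'\le\nu$, and $|\log\beta_j|=O(\log(1/\omega))$ for all $j$. A scale that fits $z_\beta(\nu)$ within 2 can be computed in $N^{O(1)}q\lambda^2$ operations.*

*Proof.* To *try* a scale $\zeta$, check that $\beta\le5pK\zeta$ and call CENTER with $t=\ell_\zeta(\beta)$. The check ensures that $t$ is computed accurately. Lemma 3.1 gives $\beta\le5pz_\beta(\nu)$, so the trial succeeds whenever $\zeta$ fits within $K$.

First multiply the entries of $\beta^y$ by powers of two so that all products $\beta^s_j\beta^y_j$ lie in $(\nu/2,\nu]$. Then $\beta^s_j\le\rho_j\le3\beta^s_j$ in Lemma 3.2. A trial with $\beta^s$ rounded to powers of two therefore succeeds.

Now restore the entries of $\beta^y$, one entry at a time. Let the *position* $i$ be the number of halvings applied to the current entry. Each halving doubles a single bound $\theta$ in Lemma 3.2. By concavity it changes each $\rho_j$ by a factor of at most 2. Hence the scale found at position $i$ succeeds at position $i+1$.

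An affine function of $\theta$ with nonnegative coefficients is within a factor 2 of its larger term. By Definition 2.3, the positions therefore split into at most $2pq$ intervals on which each $\rho_j$ is within a factor 2 of a geometric sequence. On such an interval, $s_j$ and its computed scale are within a factor $16N$ of that sequence.

Proceed in runs. A run starts at a position $i$ and obtains position $i+1$. For $l=1,2,4,\dots$, it then tries position $i+2l$ with the scale $\zeta(i+l)\circ\zeta(i+l)/\zeta(i)$. It ends at the first failure, or before passing the final position. The next run starts at the last success.

If $i$ and $i+2l$ belong to the same interval, the trial scale fits within $(16N)^4\le K$. Thus each run either leaves its initial interval or halves the distance to the end of it. There are $O(\log(1/\omega))$ positions, and $\log\log(1/\omega)=O(\lambda+\log N)$. The total number of trials is therefore $O(p^2q(\lambda+\log N)^2)$. □

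### 4.3. Representing and transporting the data.

Let $\alpha$ be the vector $(a,c)$ with its zero entries replaced by $\omega$. Then $\alpha\ge\omega$ and, by (1.2), $\alpha\circ\alpha'\le1$.

A *data vector* is a pair $d=(f,\check b)\in\mathbb R^{2p}\times\mathbb R^m$. We write $\mathcal K(d)=\mathcal K(\alpha\circ f,\check b)$ and, for $f>0$, denote its central points by $z(d,\mu)$. The initial data vector is $d^0=(\mathbf 1,b)$.

If $\|d-d^0\|\le1/2$ and $z=z(d,\mu)$, then (3.2) gives $2(\alpha\circ f)^Tz'\le2p+\frac92p+8$. Hence

$$\alpha\circ z'\le15p,\qquad\omega^3/(15p)\le z\le15p/\omega.\tag{4.3}$$

Let $t_\zeta(d)$ be the constant value of $\ell_\zeta$ on $\mathcal K(d)$. For tiny $\mu$, it cannot be recovered from a rounded copy of $d$. We therefore store both, in the vector

$$\varphi_\zeta(d)=(t_\zeta(d),d)\in\mathbb R^{3p+m}.$$

The map $\varphi_\zeta$ is linear and injective. Let $Q_\zeta$ be the orthogonal projector onto its range. By (4.2), the change from a scale $\eta$ to a scale $\zeta$ is given by

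$$\varphi_\zeta(d)=F_{\zeta\eta}\,\varphi_\eta(d),\qquad F_{\zeta\eta}(t,d)=\big(\ell_\zeta(\eta\circ(t,-t)),d\big).\tag{4.4}$$

If $\eta/\zeta$ is moderate, then $F_{\zeta\eta}$ has moderate norm and is computed accurately.

**LEMMA 4.3.** *If $\alpha\circ\zeta'$ is moderate, then $Q_\zeta$ can be computed accurately in $N^{O(1)}$ operations.*

*Proof.* Let $\mathcal V$ be the space of vectors $(z/\zeta,f,w,r)$ that satisfy the first two conditions of (3.1) with $o=\alpha\circ f$. It is a product of two spaces, one for each condition.

The first factor is the preimage of $D_1W$ under a linear map $J$, where $D_1$ divides coordinate $j\le p$ by $\max(\zeta_j,\alpha_j)$ and leaves the others unchanged. The map $J$ keeps $w$ and forms the coordinates

$$(\zeta_j\bar s_j-\alpha_jf_j)/\max(\zeta_j,\alpha_j).$$

Its rows are orthogonal, with norms in $[1,\sqrt2]$. Apply $J^\dagger$ to the basis from Lemma 2.2, and append the explicit orthonormal basis of $\ker J$. Treat the second factor in the same way, using $W^\perp$. This gives an accurate, moderately conditioned basis of $\mathcal V$.

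Consider the map

$$\Psi(z/\zeta,f,w,r)=(\bar s+\bar y,\ \ell_\zeta(z),\ f,\ w+r).$$

Its first two components determine $z/\zeta$ through a map of norm $O(1)$. On $\mathcal V$, identity (3.2) and the hypothesis bound $\|w\|^2+\|r\|^2$ by $\|w+r\|^2$ plus a moderate multiple of $\|z/\zeta\|^2+\|f\|^2$. Thus $\Psi$ restricted to $\mathcal V$ and its inverse have moderate norms. We can therefore compute the projector onto $\Psi\mathcal V$ accurately.

Adding elements of $\mathcal L$ changes $\bar s+\bar y$ arbitrarily and leaves the other components of $\Psi$ fixed. That projector is consequently $\operatorname{diag}(I,Q_\zeta)$. □

Put $T=(2p+1)^2$. Fix a power of two $\tau\le\varepsilon/(80pT)$ of order $\varepsilon/N^{k_0}$, where $k_0$ is a sufficiently large constant. A *state* is a stored triple $(\mu,\zeta,\widehat\varphi)$. It *represents* $d$ if $\zeta$ fits $z(d,\mu)$ within 2 and $\|\widehat\varphi-\varphi_\zeta(d)\|\le\tau$.

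The *candidates* of this state are the exact data vectors $d_0,\dots,d_{3p+m}$ defined by

$$\varphi_\zeta(d_i)=Q_\zeta(\widehat\varphi+\tau e_i),$$

where $e_0=0$ and the other $e_i$ are the coordinate vectors. They satisfy $\|\varphi_\zeta(d_i-d)\|\le2\tau$. By (4.2), there are vectors $\Delta_i$ such that

$$\|d_i-d\|\le2\tau,\qquad\mathcal K(d_i)+\Delta_i=\mathcal K(d),\qquad|\Delta_i|\le4\tau z(d,\mu).\tag{4.5}$$

Provided that $\|d-d^0\|\le1/4$, Lemma 3.1 then gives

$$z(d_i,\nu)\le10p\zeta\qquad(\nu\le\mu).\tag{4.6}$$

**LEMMA 4.4 (FOLLOW).** *Let $(\mu,\zeta,\widehat\varphi)$ represent $d$, with $\|d-d^0\|\le1/4$, and let $\eta$ be a scale of level $\nu\le\mu$. In $N^{O(1)}$ operations, a routine either fails or returns, for every $i$, a state of level $\nu$ that represents $d_i$. It does not fail if $\eta$ fits every $z(d_i,\nu)$ within $K$.*

*Proof.* Fail unless $\eta\le10pK\zeta$. By (4.6), this check passes under the fitting hypothesis. Once it has passed, (4.3), (4.4), and Lemma 4.3 show that

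$$H=\begin{bmatrix}F_{\zeta\eta}Q_\eta\\I-Q_\eta\end{bmatrix}$$

has moderate norm and is computed accurately. Moreover,

$$H\varphi_\eta(d_i)=(\varphi_\zeta(d_i),0).\tag{4.7}$$

Under the fitting hypothesis, (4.2) shows that every $\|\varphi_\eta(d_i)\|$ is moderate. A unit vector $v$ in the range of $Q_\zeta$ equals $\tau^{-1}\sum_{i\ge1}v_i\varphi_\zeta(d_i-d_0)$. Its preimage under $F_{\zeta\eta}$ in the range of $Q_\eta$ is $\tau^{-1}\sum_{i\ge1}v_i\varphi_\eta(d_i-d_0)$. It follows that $\sigma_{\min}(H)\ge\tau/N^{k_1}$ for a constant $k_1$.

Estimate $\sigma_{\min}(H)$, and fail if the estimate excludes this bound. Otherwise $\sigma_{\min}(H)\ge\tau/N^{O(1)}$, whether or not the fitting hypothesis holds. The systems (4.7) are then solved accurately.

Call CENTER for each $i$, and fail if any call fails. Finally, transfer each $\varphi_\eta(d_i)$ to the returned scale by (4.4). □

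The candidates are defined exactly by the stored state. Consequently, the precision required by Lemma 4.4 does not grow when the lemma is used repeatedly.

## 5. Algorithm and error analysis.

Let $\kappa$ be the power of two in $[1600p^2,3200p^2)$. The current state is denoted by $(\mu,\zeta,\widehat\varphi)$.

**ALGORITHM 5.1.** (Accurate solution of (1.1))

- **Step 1 (start).** Compute $\eta=\mathrm{MODEL}(\alpha,1)$, and compute $t_\eta(d^0)$ from (4.1). Use CENTER and (4.4) to obtain a state of level 1 that represents $d^0$.

- **Step 2 (new phase).** Set $B=\{1,\dots,2p\}$ and $\beta=\zeta/\kappa$.

- **Step 3 (search).** A level $\nu<\mu$ *passes* if $\beta\circ\beta'\le\nu$ and FOLLOW succeeds with the scale $\mathrm{MODEL}(\beta,\nu)$. The level $\mu$ passes by convention, using FOLLOW with the scale $\zeta$.

  If $\omega^2$ passes, adopt the returned state for $d_0$ and go to Step 5. Otherwise, bisect on the exponent to find a level $\nu$ that passes while $\nu/4$ does not. Let $\zeta^{(i)}$ be the scales of the states returned at level $\nu$.

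- **Step 4 (update).**
  - (a) If $\zeta^{(i)}_j<4\beta_j$ for some $i$ and some $j\in B$, adopt state $i$. For every $j\in B$ with $\zeta^{(i)}_j<4\beta_j$, remove $j$ from $B$ and set $\beta_j=\omega^4$. Go to Step 3.
  - (b) Otherwise, adopt a state $i$ that maximizes $\|\zeta^{(i)}/\mathrm{MODEL}(\beta,\nu)\|_\infty$. Go to Step 2.

- **Step 5 (finish).** Call CENTER with $\delta=\tau R^5$ to obtain an approximation $\widehat z$ of the central point. Obtain $\widehat w$ by inverting $\Psi$ on $\mathcal V$. Choose $\vartheta\in\{4\omega\Gamma^i:0\le i\le2p\}$ such that no entry of $\widehat z$ lies in $(\vartheta,\Gamma\vartheta]$. Set all entries $\widehat z_j\le\vartheta$ to zero, undo the normalization of $b$, and return $\widehat z=(\widehat s,\widehat y)$ and $\widehat w$.

Step 1 succeeds. Applying (3.2) to $z(d^0,1)-z_\alpha(1)\in\mathcal K(0,b)$ gives $z(d^0,1)\le5pz_\alpha(1)$. Also, $\alpha\le10p\eta$ by Lemma 3.1, so (4.1) is evaluated accurately.

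In Step 3, the call at level $\mu$ succeeds by (4.6). The bisection only maintains a passing and a failing endpoint, so passing need not be monotone in $\nu$. Steps 2 and 4(a), together with (4.3), maintain $4\beta\le\zeta$. Hence the model in Step 4(b) is defined even when $\nu=\mu$.

Let $d^k$ be the data vector of the $k$th adopted state, $\zeta^k$ its scale, and $z^k$ the corresponding exact central point.

**LEMMA 5.2.** *For adopted states with $0\le k\le l\le T$, we have $\|d^l-d^0\|\le\varepsilon/40$ and $z^l\le5pz^k$. Moreover, $z^l+\Delta\in\mathcal K(d^k)$ for some $\Delta$ with $|\Delta|\le z^k/4$.*

*Proof.* Use induction on $l$, and sum (4.5) over the intervening steps. This gives $\|d^l-d^0\|\le2T\tau\le\varepsilon/40$ and

$$|\Delta|\le4\tau\sum_{k\le i<l}z^i\le20pT\tau z^k\le z^k/4.$$

Lemma 3.1 now gives $z^l\le5pz^k$. □

The next lemma is the heart of the analysis.

**LEMMA 5.3.** *Step 4 is executed fewer than $T$ times.*

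*Proof.* Suppose that it is executed $T$ times, and let $z^*$ be the last of these central points. Call an index $j$ *settled at time $k$* if $z_j^*>z_j^l/4$ for some $l\le k$. A settled index remains settled.

Consider a phase that starts at time $k$. If $j$ is settled at time $k$, Lemma 5.2 gives $z_j^*>z_j^k/(20p)$. At every later time $l\le T$, we then have $z_j^l\ge z_j^*/(5p)$, and so

$$\zeta_j^l>\zeta_j^k/(400p^2)\ge4\beta_j.$$

Thus an index that is settled at the start of a phase is never removed from $B$ during that phase.

Suppose that the phase ends in Step 4(b), adopting a central point $z$ of level $\nu$. We claim that $z_j^*>z_j/4$ for some $j\notin B$. This index is then newly settled.

Assume the contrary. By Lemma 5.2, there is a vector $v=z-z^*-\Delta\in\mathcal L$ with $|\Delta|\le z/4$. It satisfies

$$|v|\le7pz,\qquad v_j\ge z_j/2\quad(j\notin B).$$

Since case (a) did not occur, (4.3) shows that $4\beta\le\zeta^{(i)}$ for all $i$. In particular, $\beta\le z/2$ and $\beta\circ\beta'\le\nu/4$. For $j\in B$, Lemma 5.2 also gives $z_j\le10p\kappa\beta_j$. With $\gamma=1/(140p^2\kappa)$, these inequalities imply

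$$\gamma z/2\le\beta+\gamma v\le z.$$

The middle vector belongs to $\beta+\mathcal L$. Lemma 3.1 therefore yields $z\le(10p/\gamma)z_\beta(\nu)$.

The adopted state maximizes the ratio of its scale to the model scale, and all these scales fit within 2. Hence

$$z(d_i,\nu)\le(160p/\gamma)\,z_\beta(\nu)\qquad\text{for every }i.$$

Lemma 3.1 also gives $z(d_i,\nu/4)\le5pz(d_i,\nu)$ and $z_\beta(\nu)\le11pz_\beta(\nu/4)$. It follows that $\mathrm{MODEL}(\beta,\nu/4)$ fits every $z(d_i,\nu/4)$ within

$$17600p^3/\gamma<2^{33}p^7\le K.$$

By Lemma 4.4, the level $\nu/4$ passes. This contradicts Step 3 and proves the claim.

Therefore at most $2p$ phases are completed. Each phase executes Step 4(a) at most $2p$ times. Including a possible unfinished phase, Step 4 is executed at most $2p(2p+1)+2p=T-1$ times, a contradiction. □

*Proof of Theorem 1.1.* There are at most $T$ searches, and each tests $O(\lambda+\log N)$ levels. Lemmas 4.1, 4.2, and 4.4 give the operation count. Every required accuracy is a fixed power of $\varepsilon/N$, which gives the bound on the significands.

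Let $d=(f,\check b)$ be the final data vector and $z=z(d,\omega^2)$. Put $o=\alpha\circ f$, and take $w,r$ as in (3.1). By Lemma 5.2, $\|d-d^0\|\le\varepsilon/40$. For sufficiently large $k_0$, Step 5 computes $z$ with entrywise relative error at most $\varepsilon/8$, and $w$ with error at most $\varepsilon/8$. The threshold $\vartheta$ exists because there are $2p+1$ disjoint intervals and only $2p$ entries.

Mark the coordinates of $z$ that Step 5 sets to zero. Also mark the coordinates of $o$ at which $(a,c)$ vanishes. There are at most $4p$ marked coordinates, each of size at most $2\vartheta$. Since $s_jy_j=\omega^2$, at least one member of each pair $(s_j,y_j)$ is marked.

The vector $(z,o,w,r)$ belongs to the subspace defined by the first two conditions of (3.1). An elementary vector of this subspace either consists of two equal entries, or has, up to sign, the nonzero entries of an elementary vector of $W$ or $W^\perp$. The ratios of its nonzero entries are thus at most $2^\Lambda$ in modulus.

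Decompose $(z,o,w,r)$ into elementary vectors with compatible signs, and delete those that meet a marked coordinate. The remaining vector $(\widetilde z,\widetilde o,\widetilde w,\widetilde r)$ belongs to the same subspace, has $\widetilde z\ge0$, and vanishes at the marked coordinates. Each coordinate has changed by at most

$$8p\,2^\Lambda\vartheta\le\frac{\varepsilon\,\Gamma\vartheta}{16N}\le\frac{\varepsilon\,2^{-\Lambda}}{16N},\tag{5.1}$$

where we used $\Gamma\vartheta\le4/\Gamma\le2^{-\Lambda}$.

Set $(\widetilde a,\widetilde c)=\widetilde o$ and $\widetilde b=\widetilde w+\widetilde r$, and define $\widetilde x$ by $M\widetilde x=(\widetilde s-\widetilde a,\widetilde w)$. Since $\widetilde z\circ\widetilde z'=0$, the optimality conditions hold exactly for these data.

The zeros of $(a,c)$ have been restored, and its nonzero entries are at least $2^{-\Lambda}$. Hence (5.1) and Lemma 5.2 give the stated bounds on the data and on $\widehat w$. Finally, every unmarked entry of $z$ is at least $\Gamma\vartheta/2$. By (5.1), its relative change is at most $\varepsilon/8$. Thus $|\widehat z-\widetilde z|\le\varepsilon\widetilde z$. □

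## 6. Application to structured matrices.

It remains to bound $q$. Consider the function $g$ of Definition 2.3, with objective $v_j$. By linear programming duality and decomposition into elementary vectors, $g$ is the minimum of the upper bound on $v_j$ and of the quantities

$$\max_{v\text{ in the box}}\ \sum_{i\ne j}y_iv_i,\qquad y\in W^\perp\text{ elementary},\quad y_j=-1.$$

These are affine functions of $\theta$ with nonnegative coefficients. Their nonzero slopes lie in $[2^{-\Lambda},2^\Lambda]$. Rounding the slopes up to powers of two proves $q=O(\Lambda)$. If $M$ is totally unimodular, the slopes are 0 or 1, so $q\le2$.

Call $W$ *positive* if, after permuting the coordinates and changing their signs, it has a basis matrix whose maximal minors are all nonnegative. The next proof uses the alternation argument familiar from Chebyshev systems [13].

**LEMMA 6.1.** *If $W$ is positive, then $q\le N^2$.*

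*Proof.* We show that $g$ itself is a minimum of at most $N^2$ affine functions with nonnegative coefficients. This property is preserved under pointwise limits, and $g$ depends continuously on $W$ and on the box.

Multiply the basis by the totally positive matrix $[\exp(-\sigma(i-j)^2)]$, which tends to $I$ as $\sigma\to\infty$. By Cauchy–Binet, we may thus assume that all maximal minors are positive. We may also assume that the fixed bounds are generic.

Moving the first row to the end and multiplying it by $(-1)^{n-1}$ preserves positivity. We can therefore take the objective to be $v_N$. The cases where $n=N$, or where $\theta$ bounds $v_N$, are immediate. In the other cases we discard the bounds on $v_N$, since restoring them adds at most one affine function.

For indices $i_1<\dots<i_n<N$, Cramer's rule expresses $v_N$ as a combination of the $v_{i_l}$ whose coefficients have signs $(-1)^{n-l}$. Hence the maximizer is unique, and an optimal basis consists of $n$ active bounds that alternate between upper and lower. The maximizer is continuous and piecewise linear in $\theta$. By genericity, exactly $n$ bounds are active, except at finitely many values of $\theta$ where $n+1$ are.

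Let $k$ be the coordinate whose bound varies. If this bound is inactive, then $g$ is constant from that point on. Otherwise $k=i_r$ for some $r$. As $\theta$ increases, the derivative of the maximizer points outward at $i_r$ and vanishes at the other $i_l$. By Cramer's rule, it changes sign exactly at those other indices.

Consequently, at any inactive index, the derivative points toward the same type of bound as is active at the adjacent basic index $i_l$ on the side of $k$. When the inactive index reaches its bound, it and $i_l$ form an adjacent pair of equal type. Among the $n+1$ active bounds, the only other alternating set of size $n$ is obtained by replacing $i_l$ with the new index.

Every change of basis therefore increases $\sum_l|i_l-k|$. This sum is at most $(N-1)^2$. Thus $g$ has at most $(N-1)^2+2\le N^2$ linear pieces. □

**THEOREM 6.2.** *Let $M$ have rank $n$. Suppose that, up to a nonsingular diagonal scaling of the columns, every row of $M$ is a nonzero real multiple of a row of a matrix $M_0$. Suppose that the scale factors are given, and that $M_0$ has $N^{O(1)}$ rows and is one of the following:*

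(a) *a Vandermonde matrix $[t_i^{j-1}]$, given by distinct real nodes;*

(b) *$[I;G]$, where $G=[1/(z_i+y_j)]$ is given by real parameters such that all the numbers $z_i$ and $-y_j$ are distinct;*

(c) *$[I;G]$, where $G$ is totally positive and is given by its bidiagonal decomposition;*

(d) *a totally unimodular matrix.*

*Then $M$ has accurate minors and $q\le N^2$. Under (1.2), Algorithm 5.1 therefore attains the accuracy of Theorem 1.1 in $N^{O(1)}(\lambda^3+\log(1/\varepsilon))$ operations.*

*Proof.* Positivity of the range is preserved when rows are scaled or repeated, and when rows are deleted without lowering the rank. Column scaling does not change the range. Every maximal minor of $M$ is either zero or, up to sign, a minor of $M_0$ times scale factors.

In case (a), the minors are products of differences of nodes, and they are positive once the nodes are sorted.

In case (b), write

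$$\sum_j\frac{x_j}{t+y_j}=\frac{\pi(t)}{\prod_j(t+y_j)},\qquad\deg\pi<n.$$

Then $x_j$ and $(Gx)_i$ are fixed nonzero multiples of $\pi(-y_j)$ and $\pi(z_i)$. Positivity follows from case (a), and Cauchy's determinant formula gives accurate minors.

In case (c), reverse the rows of $I$ and give them alternating signs. The maximal minors then become the minors of $G$, including the empty minor 1. These are positive, and they can be computed with high relative accuracy in polynomial time from the bidiagonal decomposition [15].

In cases (a)–(c), any $n$ distinct rows of $M_0$ are independent, and Lemma 6.1 applies. In case (d), $q\le2$, and elimination with entries $0,\pm1$ gives the minors and a nonsingular submatrix exactly. □

If the parameters, scale factors, and vector data have $e$-bit exponents and $t$-bit significands, we can take $\Lambda=N^{O(1)}(2^e+t)$. The cost is then polynomial in $e$, although the condition number can be doubly exponential in $e$.

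For $\ell_1$-regularized LS, write $x=x^+-x^-$ and use $C=I$ with the matrix $[A,-A]$. This repeats coordinates of $W^\perp$ up to sign. By Jacobi's complementary minor identity, orthogonal complements of positive subspaces are positive. Repeating columns up to sign also preserves total unimodularity. The same cost bound therefore holds when $[I;A]$ is covered by Theorem 6.2. The backward error then includes entrywise relative perturbations of the penalty weights.

## 7. Conclusions and future work.

Inequality constraints that admit the zero vector do not destroy the accuracy that structure provides in LS problems. Accurate minors suffice to identify the exact active set for nearby vector data in logarithmic precision, with no perturbation of the matrices. For the classes of Theorem 6.2, the cost is polynomial in the dimensions, the number of requested digits, and the length of the exponents.

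Our constants and polynomial degrees are far too large for practical use, and we report no numerical experiments. Approaching the $O(mn^2)$ cost of [2] remains open. So do the treatment of complex nodes, the treatment of constraints that exclude the origin, and the removal of $q$ for general matrices with accurate minors.
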